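# Exact Convergence Rates for the Control Parameterization Error in Branch-and-Lift

Claude

*Autonomous unpublished manuscript*

**Abstract** The branch-and-lift algorithm of Houska and Chachuat searches over the first $M+1$ Legendre coefficients of a control and bounds the effect of the remaining ones on the state. Its analysis rests on exponential contraction of this error, derived under an assumption that no basis satisfies. We determine the true rate for smooth control-affine systems with bounded trajectories and a compact convex control set with nonempty interior. At the final time, the worst-case error has exact order $M^{-r}$, where $r$ is the first index at which a certain Lie bracket is nonzero somewhere on the reachable set. No linear parameterization has a better order. For analytic systems, contraction at the final time is exponential if and only if all these brackets vanish. For box constraints and controls with finitely many bang and interior arcs, we also identify the limits of the rescaled error sets. Finally, without state constraints and for finite $r$, a version of branch-and-lift needs $O(\varepsilon^{-1/r})$ liftings and $\exp(O(\varepsilon^{-1/r}))$ boxes to reach accuracy $\varepsilon$.

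**Keywords** Optimal control · Deterministic global optimization · Branch-and-lift · Lie brackets · Equilibrium measure

## 1 Introduction

A direct method can certify global optimality for an optimal control problem only if it accounts for the controls that its parameterization omits. Houska and Chachuat [1] do this with the set $\mathbb E_M(t,a)$ of state errors at time $t$ caused by all admissible controls whose leading coefficients equal $a$. Their Theorem 4.1 asserts that the diameter of this set decays exponentially in $M$, uniformly in $t$ and $a$. Their finite termination result, Theorem 5.1, assumes enclosures with the same decay.

The hypothesis of the first theorem, Assumption 4.1 in [1], cannot be met. It requires uniform approximation of piecewise smooth functions by smooth ones, and the proof applies it to a kernel with a jump. A unit step, however, has $L^\infty$-distance at least $1/2$ from every continuous function. This leaves the questions of what the true rate is and when it is exponential. Three lines of earlier work bear on them.

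**Complete Search and Discretization** In [2], Houska and Chachuat analyze complete search in Hilbert space. Their iteration bound has the form $\exp(O(\varepsilon^{-1/p}\log(1/\varepsilon)))$ when the parameterization error is $O(M^{-p})$. Approximating a kernel with a jump in $L^2$ gives only $p=1/2$. The high-order schemes in [3, 4] use iterated integrals, which are nonlinear functionals of the control. A sharp first-order bound for recovering the signed area of a path from samples is given in [5].

**Singular Optimal Control** Repeated differentiation of the switching function, and the parity of the first derivative in which the control appears, are classical [6, 7]. The same brackets occur in the theory of linearization [8] and multiply squared primitives of the control in the expansions of [9]. We use these ideas directly.

**Moment Problems and Approximation** It is classical that a bang-bang function with finitely many switches is determined by finitely many moments [10]. For the integrator $\dot x=u$ with $|u|\le1$ at $a=0$, our problem is dual to the $L^1$-approximation of a step, which goes back to Nikol'skii [11]. We also use an inequality of Hörmander [12], a subordination argument of Rogosinski [13], and an extreme-point argument from the theory of widths [15]. That equilibrium measures govern the local resolution of polynomials is familiar from Christoffel functions [14].

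This paper makes three contributions.

(i) Theorem 4.1 gives the exact order of the final-time error for each individual system of finite order, and shows that no linear parameterization improves it. It characterizes exponential contraction for analytic systems. It also shows that the best rate uniformly in time is $1/M$, unless the control has no effect.

(ii) Theorem 4.2 gives the limiting shape of the error set along a box-constrained control with finitely many arcs, and the exact exponential rate on an initial bang arc. All constants are explicit for a single input.

(iii) Theorem 5.1 proves finite termination without assuming a decay rate. In the absence of state constraints, the number of boxes is at most $\exp(O(\varepsilon^{-1}))$ for every system considered, and at most $\exp(O(\varepsilon^{-1/2}))$ for every single-input system.

Sections 2 and 3 contain the setting and tools. The rates are stated in Sect. 4 and applied to the algorithm in Sect. 5. Section 6 works out an example, and Sect. 7 concludes. The two rate theorems are proved in Appendices A and B.

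## 2 Problem Statement

We study

$$\mathcal V:=\min_{x,u}\Psi(x(T))\quad\text{s.t.}\quad\begin{cases}\dot x(t)=f(x(t))+G(x(t))u(t),\quad x(0)=x_0,\\ x(t)\in\mathbb F_x(t),\quad u(t)\in\mathbb F_u,\end{cases}\tag{1}$$

on $[0,T]$, under the following blanket assumptions.

- **A1:** $\Psi$ has Lipschitz constant $L_\Psi>0$.
- **A2:** $f$ and the columns $g_1,\dots,g_{n_u}$ of $G$ are smooth. The solutions for all measurable $u:[0,T]\to\mathbb F_u$ exist on $[0,T]$ and lie in one bounded set.
- **A3:** The sets $\mathbb F_x(t)\subseteq\mathbb R^{n_x}$ are closed.
- **A4:** $\mathbb F_u\subset\mathbb R^{n_u}$ is compact and convex, with nonempty interior.

Assumption A2 follows from the smoothness and global Lipschitz conditions in [1]. Assumption A4 is more restrictive than its counterpart there. For globally Lipschitz dynamics, our upper bounds on the error carry over to any uniformly bounded control sets by enclosing them in a ball.

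### 2.1 Notation

Let $\mathcal U$ be the set of measurable controls with values in $\mathbb F_u$, and let $R:=\max_{u\in\mathcal U}\|u\|_2$. The response to $u$ is $x(t,u)$, and

$$\mathcal R:=\{x(t,u)\mid t\in[0,T],\ u\in\mathcal U\}.$$

The polynomials of degree at most $M$ are denoted by $\Pi_M$, and $\|p\|_S:=\max_S|p|$. For a function $w$, we put $W_0:=w$ and $W_k(t):=\int_0^tW_{k-1}$. The $j$th component of $W_k$ is $W_{k,j}$.

The symbol $O(M^{-\infty})$ means $O(M^{-n})$ for every $n$. Constants $c,C>0$ are independent of $M$ and may change between occurrences.

## 3 Background

### 3.1 Control Parameterization

Let $\Phi_0,\Phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,T]$, and let $a_i(u):=\int_0^Tu\Phi_i$. Following [1], define

$$\mathbb U_M(a):=\{u\in\mathcal U\mid a_i(u)=a_i,\ 0\le i\le M\},\qquad\mathbb D_M:=\{a\mid\mathbb U_M(a)\ne\varnothing\}.$$

We also use the norms $\|w\|_{-k}^2:=\sum_{i\ge0}(i+1)^{-2k}|a_i(w)|^2$.

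**Lemma 3.1** *Let $k\ge1$.*

1. *If $w\in L^\infty$ is orthogonal to $\Pi_M$ and $M\ge2k$, then $W_k(T)=0$, $W_k\perp\Pi_{M-k}$, and $\|W_k\|_\infty\le C_kM^{-k}\|w\|_\infty$.*
2. *If $w\in L^2$ and $h$ has $k$ derivatives in $L^2$, then*

$$\Big|\int_0^Th^{\mathsf T}w\Big|\le\big((2k)^k\|h\|_2+T^k\|h^{(k)}\|_2\big)\|w\|_{-k}.\tag{2}$$

*Proof* The first two claims follow by integration by parts. By Jackson's theorem [16], the indicator of $[0,t]$ is within $C/M$ of $\Pi_M$ in $L^1$. Hence $\|W_1\|_\infty\le C\|w\|_\infty/M$, and we iterate this bound.

For (2), orthogonality of the derivatives of the Legendre polynomials gives

$$\int_0^T(s(T-s))^k|h^{(k)}|^2\,ds=\sum_{i\ge k}\frac{(i+k)!}{(i-k)!}|a_i(h)|^2.$$

The quotient is at least $((i+1)/2)^{2k}$ for $i\ge2k$. Therefore

$$\sum_i(i+1)^{2k}|a_i(h)|^2\le(2k)^{2k}\|h\|_2^2+T^{2k}\|h^{(k)}\|_2^2,$$

and the Cauchy–Schwarz inequality applies. □

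### 3.2 Lie Brackets and Sensitivities

Write $[b,d]:=Dd\,b-Db\,d$, and put $g_j^0:=g_j$ and $g_j^{k+1}:=[f,g_j^k]$.

**Definition 3.1** The *order* $r$ of the system is the least $k\ge1$ for which some bracket $[g_i,g_j^{k-1}]$ is nonzero at some point of $\mathcal R$. If there is no such $k$, then $r=\infty$.

Let $Z_u(t,s)$ be the transition matrix of the linearization along $x(\cdot,u)$. Every smooth vector field $b$ satisfies

$$\frac{\partial}{\partial s}\,Z_u(t,s)b(x(s,u))=Z_u(t,s)\Big([f,b]+\sum_iu_i(s)[g_i,b]\Big)(x(s,u)).\tag{3}$$

**Lemma 3.2** *If $r<\infty$, then $[g_j,g_i^{r-1}]=(-1)^r[g_i,g_j^{r-1}]$ on $\mathcal R$. In particular, $r$ is even if $n_u=1$.*

*Proof* Suppose that $b$ vanishes on $\mathcal R$. Continue any trajectory from a time $s<T$ with a constant control $\bar u\in\mathbb F_u$. Then (3) gives $[f+G\bar u,b]=0$ at $x(s,u)$. Since $\mathbb F_u$ has interior, $[f,b]$ vanishes there, and by continuity on all of $\mathcal R$.

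The Jacobi identity reads

$$[f,[g_i^l,g_j^m]]=[g_i^{l+1},g_j^m]+[g_i^l,g_j^{m+1}].$$

Induction on $l+m$ now gives $[g_i^l,g_j^m]=(-1)^l[g_i,g_j^{l+m}]$ on $\mathcal R$ for $l+m\le r-1$. Take $l=r-1$ and $m=0$. □

For fixed $t$, put $H_u(s):=Z_u(t,s)G(x(s,u))$. If $u,u+w\in\mathcal U$, then differentiation along the segment between them gives

$$x(t,u+w)-x(t,u)=\int_0^t\bar H(s)w(s)\,ds,\qquad\bar H:=\int_0^1H_{u+\tau w}\,d\tau.\tag{4}$$

For finite $k$ with $1\le k\le r$, identity (3) shows that $H_u^{(k-1)}$ is Lipschitz, and that column $j$ of $H_u^{(k)}(s)$ is

$$Z_u(t,s)\Big(g_j^k+\sum_iu_i(s)[g_i,g_j^{k-1}]\Big)(x(s,u)).\tag{5}$$

Thus there are bounds $\Gamma_0,\Gamma_k$ on the operator norms of $H_u,H_u^{(k)}$, uniform in $s,t,u$. Define

$$L_k:=\sqrt T\big((2k)^k\Gamma_0+T^k\Gamma_k\big).$$

**Lemma 3.3** *For $u,u+w\in\mathcal U$ and finite $k$ with $1\le k\le r$,*

$$|x(T,u+w)-x(T,u)|\le L_k\|w\|_{-k},\tag{6}$$

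$$\|x(\cdot,u+w)-x(\cdot,u)\|_\infty+\|Z_{u+w}-Z_u\|_\infty\le C\|W_1\|_\infty.\tag{7}$$

*If $r=\infty$ and $f,G$ are real analytic, one can take $L_k\le(Ck)^k$ with $C$ independent of $k$.*

*Proof* Inequality (6) follows from (2) and (4). One integration by parts in (4) bounds the first term of (7). The pair $(x,Z_u(\cdot,0))$ also solves a smooth control-affine system with bounded trajectories, so the same bound applies to it. Since $Z_u(t,s)=Z_u(t,0)Z_u(s,0)^{-1}$ and the inverses are uniformly bounded, (7) follows.

In the analytic case, extend the fields to a complex neighborhood of $\overline{\mathcal R}$. Shrink this neighborhood in $k$ equal steps and apply Cauchy's estimate to one bracket at each step. This gives $|g_j^k|\le(Ck)^k$ on $\mathcal R$, and the sum in (5) vanishes. □

### 3.3 Green Functions

Let $S\subseteq[0,T]$ be a nonempty finite union of nondegenerate compact intervals. Denote its equilibrium density by $\rho_S$ and its Green function by

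$$\gamma_S(z):=\int_S\log|z-s|\,\rho_S(s)\,ds-\log\operatorname{cap}S.$$

This function is continuous, zero on $S$, and positive elsewhere. We use three standard facts [17].

- **P1.** Every $p\in\Pi_n$ satisfies $|p(z)|\le\|p\|_Se^{n\gamma_S(z)}$. The Fekete polynomials $p_n\in\Pi_n$ are real, and $n^{-1}\log(|p_n|/\|p_n\|_S)\to\gamma_S$ locally uniformly off $S$.
- **P2.** In the interior of $S$, the density is continuous and at least $2/(\pi T)$. There, $\gamma_S(s+\mathrm iy)=\pi\rho_S(s)|y|+o(y)$ locally uniformly in $s$.
- **P3.** Let sets $S'$ of the same type increase to $S$, up to finitely many points. Then $\gamma_{S'}\to\gamma_S$ off $S$, and $\rho_{S'}\to\rho_S$ locally uniformly on the union of their interiors.

For P3, note that $\gamma_{S'}-\gamma_S$ is nonnegative and harmonic off $S$, and that its value $\log(\operatorname{cap}S/\operatorname{cap}S')$ at infinity tends to zero. Harnack's inequality gives the first claim, and Schwarz reflection then gives the second.

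## 4 Image of the Control Parameterization Error in the State Space

The set $\mathbb E_M(t,a)$ of [1] is a translate of $\{x(t,u)\mid u\in\mathbb U_M(a)\}$. Only its shape matters here, so we identify the two.

### 4.1 Worst-Case Rates

Put

$$e_M(t):=\sup_{a\in\mathbb D_M}\operatorname{diam}\mathbb E_M(t,a).$$

To compare with other parameterizations, define for any linear map $\Lambda:L^2[0,T]^{n_u}\to\mathbb R^n$

$$e_\Lambda(t):=\sup\{|x(t,u)-x(t,\tilde u)|\mid u,\tilde u\in\mathcal U,\ \Lambda u=\Lambda\tilde u\}.$$

The map $\Lambda$ may be tailored to the system.

**Theorem 4.1** *Let A2 and A4 hold, and let $M,n\ge1$.*

1. *If $r<\infty$, then $cM^{-r}\le e_M(T)\le CM^{-r}$.*
2. *If $r=\infty$, then $e_M(T)=O(M^{-\infty})$. If $f,G$ are also real analytic, then $e_M(T)\le Ce^{-cM}$.*
3. *One has $e_M(t)\le C/M$ on $[0,T]$. If $0<t<T$ and $G(x(t,u))\ne0$ for some $u\in\mathcal U$, then $e_M(t)\ge c(t)/M$ with $c(t)>0$.*
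4. *If $r<\infty$, then $e_\Lambda(T)\ge cn^{-r}$. If $G$ is not identically zero on $\mathcal R$, then $\sup_te_\Lambda(t)\ge c/n$. In both bounds, $c$ is independent of $n$ and $\Lambda$.*

The proof is in Appendix A. By part 4, no choice of basis recovers the uniform exponential bound of [1], unless the control has no effect. By parts 1 and 2, an analytic system satisfies that bound at $t=T$ exactly when $r=\infty$.

*Example 4.1* Linear systems have $r=\infty$. For constant $G$ one has $r\ge2$, with equality when some $D^2f(g_i,g_j)$ is nonzero somewhere on $\mathcal R$. Every finite order occurs, since the system $y^{(k)}=u_1$, $\dot z=yu_2$ has order $k$.

### 4.2 Limit Sets Along a Given Control

The worst case does not describe the error near a particular control, such as an optimal one. In this subsection, $\mathbb F_u=[-1,1]^{n_u}$.

**Definition 4.1** A control $u$ has *finitely many arcs* if there are *junctions* $0=t_0<\dots<t_m=T$ such that, on each $(t_{l-1},t_l)$, each component is either constant with value $\pm1$ (a *bang arc*) or continuous with values in $(-1,1)$ (an *interior arc*).

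Fix such a control, with coefficient vector $a\in\mathbb D_M$, and consider the translate

$$\mathbb X_M(t):=\{x(t,\tilde u)-x(t,u)\mid\tilde u\in\mathbb U_M(a)\}$$

of $\mathbb E_M(t,a)$. Let $S_i$ be the closure of the union of the interior arcs of $u_i$. Put $\rho_i:=\rho_{S_i}$ on $S_i$ and $\rho_i:=1$ elsewhere. The latter value plays no role.

The next definition describes the oscillations that the coefficients cannot detect near a time $s$.

**Definition 4.2** Let $s$ not be a junction. The set $\mathbb P(s)$ consists of the periodic measurable functions $v:\mathbb R\to\mathbb R^{n_u}$, of any period, such that for every $i$:

- $|u_i(s)+v_i|\le1$;
- all angular frequencies of $v_i$ have modulus at least $\pi\rho_i(s)$.

Let $V_k$ be the periodic $k$-fold primitive of $v$ with zero mean. Then $\mathbb K_k(s)$ is the closed convex hull of the matrices $\operatorname{mean}(vV_k^{\mathsf T})$, $v\in\mathbb P(s)$.

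Note that $v_i=0$ if $s$ lies in a bang arc of $u_i$. By P2 and Parseval's identity, the sets $\mathbb K_k(s)$ are uniformly bounded. They do not depend on the dynamics.

For finite $k\le r$, put $\beta_{ij}^k(s):=Z_u(t,s)[g_i,g_j^{k-1}](x(s,u))$, and define the compact convex set

$$\mathbb Z_k(t):=\Big\{\frac{(-1)^k}2\int_0^t\sum_{i,j}K_{ij}(s)\beta_{ij}^k(s)\,ds\ \Big|\ K\text{ measurable},\ K(s)\in\mathbb K_k(s)\text{ a.e.}\Big\}.$$

It equals $\{0\}$ if $k<r$.

**Theorem 4.2** *Let A2 hold, let $\mathbb F_u=[-1,1]^{n_u}$, and let $u$ have finitely many arcs. Limits of sets are taken in the Hausdorff distance as $M\to\infty$.*

1. *If $t$ is not a junction, then*
$$M\,\mathbb X_M(t)\to\mathbb Z_1(t)+\sum_i[-1,1]\,\frac{1-u_i(t)^2}{2\rho_i(t)}\,g_i(x(t,u)).$$
2. *If $r<\infty$, and if $t=T$ or $t\notin\bigcup_iS_i$, then*
$$M^r\,\mathbb X_M(t)\to\mathbb Z_r(t).$$
3. *Suppose that every component starts with a bang arc and that some $S_i$ is nonempty. If $0<t<t_1$ and all $g_i(x(t,u))$ are nonzero, then*
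$$\frac1M\log\operatorname{diam}\mathbb X_M(t)\to-\min_{i:\,S_i\ne\varnothing}\gamma_{S_i}(t).$$
4. *If $n_u=1$ and $r<\infty$, then*
$$\mathbb K_r(s)=(-1)^{r/2}\Big[0,\frac{\kappa_r(u(s))}{(\pi\rho_1(s))^r}\Big],\qquad\kappa_r(u):=\frac8{\pi^2}\sum_{j\ge1}\frac{\sin^2(j\pi(1+u)/2)}{j^{r+2}}.$$
*In particular, $\kappa_2(u)=\pi^2(1-u^2)^2/12$.*

The proof is in Appendix B. Removing part of $S_i$ increases the equilibrium density on the rest. Thus a bang arc improves the resolution of the parameterization on the interior arcs as well.

## 5 Branch-and-Lift Algorithm

### 5.1 Branching, Bounding, and Lifting

Fix a finite $k$ with $1\le k\le r$. The choice $k=1$ is always allowed. Inequality (6) suggests resolving low coefficients more finely than high ones, so at order $M$ we use the edge lengths

$$d_i:=R\,(i+1)^k(M+1)^{-k-1/2},\qquad0\le i\le M.$$

If the coefficients of $u,u+w\in\mathcal U$ lie in a box with at most these edge lengths, then

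$$\|w\|_{-k}^2\le(n_u+4)R^2(M+1)^{-2k}.\tag{8}$$

Here the indices $i\le M$ contribute the term $n_u$, and Bessel's inequality gives the term $4$. By (6), the two costs differ by at most

$$\varepsilon_M:=L_\Psi L_kR\sqrt{n_u+4}\,(M+1)^{-k}.$$

The trajectories are also close. Since $d_i$ is nonincreasing in $k$, (8) holds with $k=1$ too. Taking $h(s)=\int_s^TW_1$ in (2) gives $\|W_1\|_2=O(1/M)$. As $W_1$ is uniformly Lipschitz, $\|W_1\|_\infty=O(M^{-2/3})$. By (7), the trajectories are within a distance $\delta_M:=C(M+1)^{-2/3}$ of each other.

**Algorithm 1** Start with $M=0$, $U=\infty$, and the single box $[-R,R]^{n_u}$.

1. *Branch.* Bisect edges belonging to $a_i$ as long as they are longer than $d_i$. After each bisection, discard any half that misses $\mathbb D_M$.
2. *Bound.* For each box $\mathbb A$, choose $u_{\mathbb A}\in\mathcal U$ with coefficients in $\mathbb A$. Set $L(\mathbb A):=\Psi(x(T,u_{\mathbb A}))-\varepsilon_M$. If $u_{\mathbb A}$ is feasible for (1) and costs less than $U$, store it and update $U$.
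3. *Fathom.* Discard $\mathbb A$ if $L(\mathbb A)>U$, or if $\operatorname{dist}(x(t,u_{\mathbb A}),\mathbb F_x(t))>\delta_M$ for some $t$.
4. *Test.* If no box remains, report infeasibility. If $U-\min_{\mathbb A}L(\mathbb A)\le\varepsilon$, return the stored control.
5. *Lift.* Append the factor $[-R,R]^{n_u}$ to each box, increase $M$ by one, and return to Step 1.

Testing whether a box meets $\mathbb D_M$, and finding $u_{\mathbb A}$, is a convex feasibility problem. We treat these problems, the ODE solves, and the state constraint checks as exact operations, and we count boxes.

### 5.2 Finite Termination

The set $\mathcal U$ is weakly compact, and by (7) weak convergence of controls implies uniform convergence of trajectories. Hence (1) has a minimizer if it is feasible. A box containing the coefficients of a minimizer is never discarded, so the output of Algorithm 1 is correct whenever it stops.

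**Theorem 5.1** *Let A1, A2, and A4 hold, with $\mathbb F_x(t)=\mathbb R^{n_x}$. Algorithm 1 returns an $\varepsilon$-suboptimal control after fewer than*

$$\overline M:=\Big\lceil\big(L_\Psi L_kR\sqrt{n_u+4}/\varepsilon\big)^{1/k}\Big\rceil$$

*liftings. It generates at most $\exp(Ckn_u\overline M)$ boxes, where $C$ is an absolute constant. In particular:*

1. *If $r<\infty$, the choice $k=r$ gives $O(\varepsilon^{-1/r})$ liftings and $\exp(O(\varepsilon^{-1/r}))$ boxes.*
2. *If $r=\infty$ and $f,G$ are real analytic, the choice $k=\lceil\log(1/\varepsilon)\rceil$ gives $O(\log(1/\varepsilon))$ liftings and $\exp(O(\log^2(1/\varepsilon)))$ boxes as $\varepsilon\to0$.*

*Proof* Every $u_{\mathbb A}$ is feasible, so the gap in Step 4 is at most $\varepsilon_M$. This bounds the number of liftings.

Let $n=n_u(M+1)$. After Step 1, the edges belonging to $a_i$ have lengths in $(d_i/2,d_i]$. Since $(M+1)!\ge((M+1)/e)^{M+1}$, every box has volume at least

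$$\Big(\frac{Re^{-k}}{2\sqrt{M+1}}\Big)^n.$$

Every box meets the centered Euclidean ball of radius $R$ and has diameter at most $R\sqrt{n_u}$. It therefore lies in the ball of radius $2R\sqrt{n_u}$, whose volume is at most $(2R\sqrt{2\pi e/(M+1)})^n$. The boxes have disjoint interiors, so there are at most $(17e^k)^n$ of them.

Each box bisected in Step 1 contains one of these boxes, and each of these arises from at most $n(2+(k+\frac12)\log_2(M+1))$ bisections. Summing over $M<\overline M$ gives the count. Part 2 uses $L_k\le(Ck)^k$. □

**Corollary 5.1** *Let A1–A4 hold. Suppose that (1) is infeasible, or that there are $\eta>0$ and $u^\circ\in\mathcal U$ with cost below $\mathcal V+\varepsilon$ such that $\mathbb F_x(t)$ contains the $\eta$-ball around $x(t,u^\circ)$ for all $t$. Then Algorithm 1 terminates.*

*Proof* Suppose that it does not. The controls of the boxes surviving Step 3 violate the state constraints by at most $\delta_M\to0$, so their weak cluster points are feasible. Thus (1) is feasible and $\liminf_M\min_{\mathbb A}L(\mathbb A)\ge\mathcal V$.

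If a box containing the coefficients of $u^\circ$ is discarded, then $U<\Psi(x(T,u^\circ))$. Otherwise, the controls of such boxes are eventually feasible, and their costs tend to that of $u^\circ$. In both cases the gap eventually falls below $\varepsilon$, a contradiction. □

## 6 Case Study: A Bang Arc Followed by an Interior Arc

Consider $\dot x_1=u$, $\dot x_2=x_1^2$ with $x(0)=0$, $T=1$, and $|u|\le1$. Here $[g,[f,g]]=(0,-2)^{\mathsf T}$, so $r=2$.

Let $u=1$ on $(0,b)$ and $u=0$ on $(b,1)$. Then $S_1=[b,1]$ and $\pi\rho_1(t)=((t-b)(1-t))^{-1/2}$. Theorem 4.2 gives

$$\operatorname{diam}\mathbb E_M(t,a)=\begin{cases}\exp\Big(-(1+o(1))\,M\operatorname{arcosh}\dfrac{1+b-2t}{1-b}\Big),&0<t<b,\\[2mm](1+o(1))\,\dfrac{\pi\sqrt{(t-b)(1-t)}}M,&b<t<1,\\[2mm](1+o(1))\,\dfrac{\pi^2(1-b)^3}{72M^2},&t=1.\end{cases}$$

Thus three different rates occur along a single trajectory.

## 7 Conclusions

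Under A2 and A4, the order $r$ determines the worst-case final-time error of the Legendre parameterization, and for finite $r$ no linear parameterization has a better rate. For box constraints and finitely many arcs, the error along a given control is described by equilibrium measures and Green functions. These results give branch-and-lift a termination theorem whose hypotheses can be met, and they recover the logarithmic number of liftings stated in [1] for analytic systems of infinite order without state constraints. We do not claim that the box count is optimal among all algorithms, and we have evaluated $\mathbb K_r$ explicitly only for one input.

## Appendix A: Proof of Theorem 4.1

The upper bounds follow from Sect. 3. If $u,u+w\in\mathbb U_M(a)$, then $\|w\|_{-k}\le2R(M+1)^{-k}$, so (6) gives

$$e_M(T)\le2RL_k(M+1)^{-k}$$

for every finite $k\le r$. When $L_k\le(Ck)^k$ for all $k$, the choice $k=\lfloor M/(eC)\rfloor$ gives exponential decay. The bound $e_M(t)\le C/M$ follows from (7) and Lemma 3.1.

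The lower bounds rest on the next expansion. The vectors $\beta_{ij}^k$ are defined as in Sect. 4.2, for any $u\in\mathcal U$.

**Lemma A.1** *Let $k\le r$ be finite. Uniformly in $t$ and in $u,u+w\in\mathcal U$,*

$$\begin{aligned}x(t,u+w)-x(t,u)={}&\sum_{l=1}^k(-1)^{l-1}\bar H^{(l-1)}(t)W_l(t)\\&+(-1)^k\int_0^t\Big(H_u^{(k)}W_k+\frac12\sum_{i,j}\beta_{ij}^kw_iW_{k,j}\Big)ds\\&+O(\|W_1\|_\infty\|W_k\|_\infty).\end{aligned}\tag{9}$$

*Moreover, $\bar H(t)=G(x(t,u))+O(\|W_1\|_\infty)$.*

*Proof* Integrate (4) by parts $k$ times. By (5) and (7), column $j$ of $H_{u+\tau w}^{(k)}-H_u^{(k)}$ is $\tau\sum_iw_i\beta_{ij}^k+O(\|W_1\|_\infty)$. Now integrate over $\tau$. The last claim follows from (7). □

Call a control *regular* if it is smooth on $[0,T]$ with values in the interior of $\mathbb F_u$. Regular controls are $L^1$-dense in $\mathcal U$. Hence each nonvanishing hypothesis in the theorem holds along a regular control. It suffices to treat large $M$ and $n$, because $e_M$ is nonincreasing in $M$ and $\Lambda$ can be padded with zeros.

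*Final time.* Let $r<\infty$ and $t=T$. Choose a regular $u$, a time $s_0\in(0,T)$, and a unit vector $\ell$ such that the matrix $B(s):=(\ell^{\mathsf T}\beta_{ij}^r(s))$ is nonzero at $s_0$. By Lemma 3.2, $B^{\mathsf T}=(-1)^rB$.

There is a $\chi\in C_c^\infty((0,1),\mathbb R^{n_u})$ with

$$\int_0^1(\chi^{(r)})^{\mathsf T}B(s_0)\chi\ne0.\tag{10}$$

Indeed, take a nonzero scalar $\varphi\in C_c^\infty(0,1)$. For even $r$, use $\chi=\varphi d$ with $d^{\mathsf T}B(s_0)d\ne0$. For odd $r$, choose $B_{ij}(s_0)\ne0$, put $\chi_i=\varphi$ and $\chi_j=\varphi'$, and let the other components vanish. In both cases, the integral is a nonzero multiple of $\|\varphi^{(\lceil r/2\rceil)}\|_2^2$.

Scale $\chi$ so that $\|\chi^{(r)}\|_\infty$ is below the distance from the values of $u$ to $\partial\mathbb F_u$. Fix a short interval $I$ around $s_0$. By continuity, (10) keeps its sign, and has modulus at least some $c_0>0$, when $B(s_0)$ is replaced by any measurable function with values in $B(I)$.

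Divide $I$ into $2n$ cells of length $h$ with left endpoints $s_l$, and put

$$w(s):=\sum_{l=1}^{2n}z_l\,\chi^{(r)}\Big(\frac{s-s_l}h\Big).$$

Choose $z$ to be an extreme point of $\{z\in[-1,1]^{2n}\mid\Lambda w=0\}$. At least $n$ of its entries have modulus one, since otherwise the remaining entries could be perturbed in both directions.

We have $u\pm w\in\mathcal U$, $W_1=O(h)$, and $W_r(s)=h^r\sum_lz_l\chi((s-s_l)/h)$. The boundary terms in (9) vanish. Adding (9) for $w$ and $-w$ cancels the linear term and gives

$$\big|\ell^{\mathsf T}\big(x(T,u+w)+x(T,u-w)-2x(T,u)\big)\big|\ge c_0nh^{r+1}-Ch^{r+1}.$$

Since $h=|I|/(2n)$, this proves $e_\Lambda(T)\ge cn^{-r}$. The lower bound in part 1 is the case $n=n_u(M+1)$.

*Intermediate times.* For regular $u$, the kernel $H_u$ is smooth. Using (9) with $k=1$ and integrating the linear term by parts once more, we get

$$x(t,u+w)-x(t,u)=G(x(t,u))W_1(t)+O\big(\|W_2\|_\infty+\|w\|_\infty\|W_1\|_\infty\big).\tag{11}$$

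For part 4, choose a regular $u$, an index $j$, and an interval $I$ on which $|g_j(x(\cdot,u))|\ge c$. Repeat the extreme-point construction in component $j$, with $\delta\varphi''$ in place of $\chi^{(r)}$. At some time, the first term of (11) has modulus at least $c\delta h$, while the remainder is $O(h^2+\delta^2h)$. A small fixed $\delta$ gives the claim.

For part 3, choose a regular $u$ and $j$ with $g_j(x(t,u))\ne0$. Write $s=T(1-\cos\theta)/2$, and put $w_j(s)=\delta\sin N\theta$, with the other components zero. This function is orthogonal to $\Pi_M$ when $N\ge M+2$, and

$$W_{1,j}=-\frac{\delta T}{2N}\cos N\theta\,\sin\theta+O(N^{-2}).$$

At the given time $t$, one of $N=M+2$ and $N=2(M+2)$ satisfies $|\cos N\theta|\ge1/2$. By Lemma 3.1, the remainder in (11) is $O(M^{-2}+\delta^2/M)$. Again a small fixed $\delta$ suffices. □

## Appendix B: Proof of Theorem 4.2

Call $w$ a *variation of order $M$* if $u+w\in\mathcal U$ and $w\perp\Pi_M$. Both conditions act componentwise, so we first treat a scalar control and drop the index $i$. All estimates are uniform over the variations of order $M$.

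Choose a polynomial $\sigma$ with $\sigma u>0$ on every bang arc, whose zeros are simple and lie at junctions in $(0,T)$. Then $\sigma w\le0$ off $S$. For a real polynomial $p$ with $\deg(\sigma p^2)\le M$, the identity $\int\sigma p^2w=0$ gives

$$\int_0^T|\sigma w|p^2\le2\int_S|\sigma w|p^2.\tag{12}$$

If $S=\varnothing$, this forces $w=0$ for $M\ge\deg\sigma$. Otherwise the right side is at most $C\|p\|_S^2$.

**Lemma B.1** *Let $S\ne\varnothing$, let $I$ be a nondegenerate compact interval, and let $\chi$ be smooth and supported in $I$.*

1. *If $I\subset[0,T]\setminus S$, then*
$$\int_I|\sigma w|\le\exp\big(-M\min_I\gamma_S+o(M)\big).\tag{13}$$
*Moreover, $\int_I|w|$ and $\max_I|W_k|$ are $O(M^{-\infty})$ for each $k\ge1$.*
2. *If $I$ lies in an interior arc and $0<\omega<\min_I\pi\rho_S$, then, for each $k\ge0$,*
$$\sup_{|\xi|\le\omega M}\Big|\int\chi W_ke^{\mathrm i\xi s}ds\Big|=O(M^{-\infty}).$$
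3. *If $I$ lies in an interior arc and $\omega>\max_I\pi\rho_S$, then $\chi e^{\mathrm i\omega Ms}$ becomes orthogonal to $\Pi_M$ after a correction of uniform size $O(M^{-\infty})$. The correction is supported in a fixed compact subset of the interior arcs.*

*Proof* (1) Insert the Fekete polynomial of degree $\lfloor(M-\deg\sigma)/2\rfloor$ in (12). Then P1 gives (13). Since $|w|\le2$ and the zeros of $\sigma$ are simple,

$$\int_I|w|\le C\delta+\delta^{-1}\int_I|\sigma w|$$

for all $\delta>0$. Hence $\int_I|w|$ is exponentially small.

For each fixed $n$, it follows that $W_n$ differs on $I$ from a polynomial in $\Pi_{n-1}$ by an exponentially small function in $C^{n-1}(I)$. As $W_n=O(M^{-n})$, this polynomial and its derivatives are $O(M^{-n})$. Thus $W_k=O(M^{-n})$ on $I$ for $1\le k\le n$.

(2) Let $F(z):=\int_0^Tw(s)(z-s)^{-1}ds$. With the same Fekete polynomial $p$, orthogonality gives

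$$\sigma(z)p(z)^2F(z)=\int_0^T\frac{\sigma(s)p(s)^2w(s)}{z-s}\,ds.$$

By (12) and P1, $|F(z)|\le\exp(-M\gamma_S(z)+o(M))$ locally uniformly in the upper half-plane. Also $|\operatorname{Im}F|\le2\pi$, so $\phi:=\tanh(F/8)$ is analytic there with $|\phi|\le1$.

Choose a slightly larger interval $I'$ and numbers $\omega<\omega_1<\omega_2<\min_{I'}\pi\rho_S$. By P2, for small fixed $\delta$ and all large $M$, we have $|\phi|\le e^{-\omega_2\delta M}$ on $I'+\mathrm i\delta$.

In the strip $0<\operatorname{Im}z<\delta$, the top line has harmonic measure $y/\delta$ at $s+\mathrm iy$. For $s\in I$, the Poisson kernel of the strip shows that the part outside $I'+\mathrm i\delta$ contributes $O(e^{-c/\delta})\,y/\delta$. For small $\delta$, the two-constants theorem therefore gives $|\phi(s+\mathrm iy)|\le e^{-\omega_1My}$. Inverting $\tanh$ and using conjugation symmetry, we obtain

$$|F(s+\mathrm iy)|\le C|y|^{-1}e^{-\omega_1M|y|},\qquad s\in I,\quad0<|y|\le\delta.$$

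Let $\tilde\chi(s+\mathrm iy)$ be $\sum_{l\le n}\chi^{(l)}(s)(\mathrm iy)^l/l!$ times a smooth cutoff in $y$ that is supported in $(-\delta,\delta)$ and equals one near zero. Then $\bar\partial\tilde\chi=O(|y|^n)$. For $|\xi|\le\omega M$, the Cauchy–Pompeiu formula gives

$$\Big|\int\chi we^{\mathrm i\xi s}ds\Big|=\frac1\pi\Big|\iint\bar\partial\tilde\chi\,e^{\mathrm i\xi z}F(z)\,ds\,dy\Big|\le C\int_0^\delta y^{n-1}e^{-(\omega_1-\omega)My}dy=O(M^{-n}).$$

This is the case $k=0$, and we proceed by induction on $k$. If $|\xi|\le\sqrt M$, then $n$ integrations by parts and $W_{k+n}=O(M^{-k-n})$ give the bound $O(M^{-n/2})$. If $|\xi|>\sqrt M$, use

$$-\mathrm i\xi\int\chi W_ke^{\mathrm i\xi s}=\int\chi W_{k-1}e^{\mathrm i\xi s}+\int\chi'W_ke^{\mathrm i\xi s}.$$

The first term on the right is $O(M^{-\infty})$ by induction. Each repetition on the second term gains a factor $M^{-1/2}$.

(3) Let $S'$ be a finite union of nondegenerate compact intervals inside the interior arcs. We first record a correction principle. Suppose that

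$$\Big|\int w^0p\Big|\le\eta\|p\|_{S'}\quad\text{for all }p\in\Pi_M.\tag{14}$$

Let $q\in\Pi_M$ be such that $q1_{S'}$ has the same moments as $w^0$ up to degree $M$. Nikol'skii's inequality $\|q\|_{S'}\le CM\|q\|_{L^2(S')}$ [16] gives

$$\|q\|_{S'}^2\le CM^2\int w^0\bar q\le CM^2\eta\|q\|_{S'}.$$

So a correction on $S'$ of size at most $CM^2\eta$ makes $w^0$ orthogonal to $\Pi_M$.

By P3, choose $S'$ with $I$ in its interior and $\pi\rho_{S'}<\omega$ on $I$. By P1 and P2,

$$|p(z)e^{\mathrm i\omega Mz}|\le\|p\|_{S'}e^{-cMy}$$

for $p\in\Pi_M$ and $z=s+\mathrm iy$ with $s\in I$ and $0\le y\le\delta$, if $\delta$ is small. Stokes' formula for $\tilde\chi(z)p(z)e^{\mathrm i\omega Mz}$ in the upper half-plane now gives (14) for $w^0=\chi e^{\mathrm i\omega Ms}$, with $\eta=O(M^{-\infty})$. □

We return to vector controls. We need Hörmander's inequality [12]: if a periodic function satisfies $-A\le v\le B$ with $A,B>0$, and has no angular frequencies in $(-\omega,\omega)$, then

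$$|V_1|\le\frac{\pi AB}{\omega(A+B)}.$$

For $v\in\mathbb P(t)$, it yields

$$|V_{1,i}|\le b_i:=\frac{1-u_i(t)^2}{2\rho_i(t)}.\tag{15}$$

The *pulse wave* of period $2/\rho_i(t)$ takes each of the values $\pm1-u_i(t)$ on one interval per period and has zero mean. Its primitive has range exactly $[-b_i,b_i]$.

**Lemma B.2** *Fix $k\ge1$. For a sequence of variations of orders $M\to\infty$, put $Q_M:=M^kwW_k^{\mathsf T}$.*

1. *Every weak\* cluster point of $Q_M$ is a measurable selection of $\mathbb K_k$. If $t$ is not a junction, then $\limsup_MM|W_{1,i}(t)|\le b_i$.*
2. *Every measurable selection of $\mathbb K_k$ is the weak\* limit of $Q_M$ for some such sequence. If $k=1$ and $t$ is not a junction, one can also prescribe any limit of $MW_1(t)$ in $\prod_i[-b_i,b_i]$.*

*Proof* The functions $Q_M$ are uniformly bounded by Lemma 3.1.

(1) Fix a time $s_0$ that is not a junction, a small $\eta>0$, and a sufficiently short interval $I$ around $s_0$. Let $0\le\chi\le1$ be smooth with support inside $I$. Extend $Y:=\chi W_k$ periodically from $I$. By Lemma 3.1, $Y^{(k)}=\chi w+O(1/M)$.

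Modify $Y$ as follows. If $u_i$ is on a bang arc, replace $Y_i$ by zero. Otherwise, delete the Fourier modes of $Y_i$ with angular frequency of modulus below $(1-\eta)\pi\rho_i(s_0)M$. By Lemma B.1(2), the deleted modes are $O(M^{-\infty})$ together with their derivatives. For large $M$, it follows that

$$v(\tau):=(1-\eta)\,Y^{(k)}\Big(\frac{\tau}{(1-\eta)M}\Big)$$

belongs to $\mathbb P(s_0)$. Here the factor $1-\eta$ absorbs both the $O(1/M)$ term and the oscillation of $u$ on $I$. Using Lemma B.1(1) for the bang components, we obtain

$$\operatorname{mean}(vV_k^{\mathsf T})=\frac{(1-\eta)^{k+2}}{|I|}\int_I\chi^2Q_M+o(1).$$

Pass to a cluster point $K$, let $\chi\to1_I$, shrink $I$ to $s_0$, and let $\eta\to0$. This gives $K(s_0)\in\mathbb K_k(s_0)$ at every Lebesgue point that is not a junction. For the second claim, take $k=1$, $s_0=t$, and $\chi(t)=1$, and apply (15) to $v$.

(2) Let $v\in\mathbb P(s_0)$. Its Fejér means lie in $\mathbb P(s_0)$ and converge in $L^2$, with uniformly convergent primitives. We may therefore take $v$ to be a trigonometric polynomial. For an interval $I$ sufficiently near $s_0$ and a cutoff $\chi$ as above, put $\lambda:=(1+\eta)M$ and

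$$Y(s):=(1-\eta)\chi(s)\lambda^{-k}V_k(\lambda(s-s_0)).$$

Then

$$Y^{(k)}=(1-\eta)\chi\,v(\lambda(s-s_0))+O(1/M).$$

The bang components of $Y$ vanish. For large $M$, the other components of $u+Y^{(k)}$ stay a fixed distance from $\pm1$ on $I$. Lemma B.1(3) applies to each of the finitely many oscillatory terms of $Y^{(k)}$, with conjugation for negative frequencies. It produces a real variation $w=Y^{(k)}+O(M^{-\infty})$ with $W_k=Y+O(M^{-\infty})$. Hence, in the weak\* sense,

$$Q_M\to(1-\eta)^2(1+\eta)^{-k}\chi^2\operatorname{mean}(vV_k^{\mathsf T}).$$

This construction can be carried out on finitely many disjoint intervals at once.

Next, $\mathbb K_k$ is continuous between junctions. Indeed, $v\in\mathbb P(s)$ implies $(1-\eta)v((1+\eta)\,\cdot)\in\mathbb P(s')$ for all $s'$ near $s$, locally uniformly in $s$.

Given a selection $K$, omit short neighborhoods of the junctions and divide the rest of $[0,T]$ into short intervals. On each interval, the average of $K$ is close to a convex combination of matrices $\operatorname{mean}(vV_k^{\mathsf T})$ with $v\in\mathbb P(s_0)$, where $s_0$ is the midpoint. Subdivide the interval in the proportions of this combination and apply the construction on each piece. This approximates $K$ as closely as desired in the weak\* topology, for all large $M$. That topology is metrizable on bounded sets, so a diagonal argument gives convergence.

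To prescribe the limit of $MW_1(t)$, reserve an arbitrarily short interval around $t$. On it, apply the construction to each component separately, with $s_0=t$, $\chi(t)=1$, and a shifted pulse wave whose primitive has the required value at zero. Since $Q_M$ is bounded, this interval has an arbitrarily small effect on the approximation of $K$. □

*Proof of parts 1 and 2 of Theorem 4.2* The functions $M^kW_k$ are bounded and orthogonal to $\Pi_{M-k}$. Polynomials are dense in $L^1$, so

$$\int_0^tH_u^{(k)}W_k=o(M^{-k})$$

uniformly over the variations.

For part 1, use (9) with $k=1$. The boundary term is $G(x(t,u))W_1(t)+O(M^{-2})$. For part 2, use (9) with $k=r$. The boundary terms vanish at $t=T$ by Lemma 3.1, and are $O(M^{-\infty})$ at $t\notin\bigcup_iS_i$ by Lemma B.1(1).

In both cases, Lemma B.2(1) places all cluster points of the rescaled sets in the stated limit set. Lemma B.2(2) shows that every point of that set is a limit. The sets are uniformly bounded, so they converge in the Hausdorff distance. □

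*Proof of part 3* By (4), the state error is at most $C\int_0^t|w|$. The polynomials $\sigma$ have no zeros in $[0,t]$, and each $\gamma_{S_i}$ decreases to the left of $S_i$. Thus (13) gives the upper bound.

For the lower bound, fix $i$ with $S_i\ne\varnothing$, a set $S'$ inside its interior arcs, and $\eta>0$. Put

$$h:=\exp\big(-M(\gamma_{S'}(t)+\eta)\big),\qquad w_i^0:=-u_i1_{[t-h,t]}.$$

By P1, (14) holds for $w_i^0$ with an exponentially small constant. The correction principle therefore gives a variation for large $M$, and the correction acts only after time $t$. By (4), the state at time $t$ moves by $h(|g_i(x(t,u))|+o(1))$. Let $\eta\to0$, and let $S'$ increase to $S_i$ using P3. □

*Proof of part 4* The claim is trivial on bang arcs, so let $|u(s)|<1$ and $\alpha:=\pi(1+u(s))/2$. The function

$$\Theta(z):=\frac2{\pi\mathrm i}\log\frac{1-e^{-\mathrm i\alpha}z}{1-e^{\mathrm i\alpha}z}=\sum_{j\ge1}\Theta_jz^j,\qquad\Theta_j=\frac{4\sin j\alpha}{\pi j},$$

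maps the unit disc conformally onto the strip $|u(s)+\operatorname{Re}\zeta|<1$. Its real part on the circle is a pulse wave.

Write $v\in\mathbb P(s)$ as $v(\tau)=\operatorname{Re}F(e^{\mathrm i\omega_0\tau})$, where $F(z)=\sum_{n\ge N}F_nz^n$ and $N\omega_0\ge\pi\rho_1(s)$. By the maximum principle, $F$ maps the disc into the same strip. Hence $F=\Theta\circ\psi$ for a self-map $\psi$ of the disc that vanishes to order at least $N$ at zero.

The coefficients of $F$ with index below $(J+1)N$ agree with those of $\sum_{j\le J}\Theta_j\psi^j$. By Littlewood's subordination theorem, composition with $\psi$ does not increase the Hardy $H^2$ norm. As in [13], we conclude that

$$\sum_{n<(J+1)N}|F_n|^2\le\sum_{j\le J}\Theta_j^2\qquad\text{for all }J\ge1.$$

Summation by parts with the decreasing weights $j^{-r}$ gives

$$0\le(-1)^{r/2}\operatorname{mean}(vV_r)=\frac12\sum_n\frac{|F_n|^2}{(n\omega_0)^r}\le\frac1{2(N\omega_0)^r}\sum_j\frac{\Theta_j^2}{j^r}\le\frac{\kappa_r(u(s))}{(\pi\rho_1(s))^r}.$$

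The zero function and the pulse wave attain the two endpoints. For $r=2$, the number $\kappa_2(u)$ is the mean square of a triangular wave of amplitude $\pi(1-u^2)/2$, which is $\pi^2(1-u^2)^2/12$. □
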